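\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\SSS}{\mathcal S}
\newcommand{\T}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The limits of existence in multiparameter optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the existence of optimal stopping times extends to several time parameters. Given compact time sets $T_1,\ldots,T_d$ with at least two points each, optimal stopping points exist for all independent filtrations and all continuous rewards with integrable supremum norm if and only if $d\le 2$ or every $T_i$ is well-ordered. The case $d\le2$ is known. In the well-ordered case, the usual convex relaxation need not be exact, and existence is derived from an exchangeability argument. In all the remaining cases, existence is not even a Borel property: for Brownian filtrations, the adapted rewards that admit an optimal stopping point form a complete analytic set. Independence cannot be weakened to the commutation hypothesis that suffices in the plane. We construct a commuting filtration on the finite set $\{0,1,2,3\}^3$ and a bounded reward with no optimal stopping point.
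\end{abstract}

\section{Introduction}

Let $(\Omega,\F,P)$ be a complete probability space with a complete right-continuous filtration $(\F_t)_{t\in\reals_+^d}$, where $\reals^d_+$ is ordered coordinatewise. Let $T=T_1\times\cdots\times T_d$, where each $T_i\subset\reals_+$ is compact and contains $0$ and at least one other point. We study the problem
\begin{equation}\label{os}\tag{OS}
\text{maximize}\quad ER_\tau\quad\text{over}\quad\tau\in\T,
\end{equation}
where $\T$ is the set of {\em stopping points}, i.e.\ $T$-valued random variables with $\{\tau\le t\}\in\F_t$ for all $t$. Unless stated otherwise, the reward $R$ belongs to the Banach space $L^1(C)$ of continuous processes on $T$ with $E\|R\|<\infty$, where $\|\cdot\|$ is the supremum norm. Its subspace of adapted processes is denoted by $\A$.

The filtration is {\em commuting} if $E[E[\,\cdot\,|\F_s]|\F_t]=E[\,\cdot\,|\F_{s\wedge t}]$ for all $s$ and $t$. In the plane, this is the classical hypothesis (F4). The main example is that of {\em independent clocks}, where
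\[
\F_t=\F^1_{t_1}\vee\cdots\vee\F^d_{t_d}
\]
for independent one-parameter filtrations that satisfy the usual hypotheses. The clocks are {\em Brownian} if they are the augmented filtrations of independent Brownian motions $B^1,\ldots,B^d$.

For $d=1$, Pennanen and Perkki\"o~\cite[Theorem~4]{pp}, following a suggestion of Bismut, obtain optimal stopping times for regular rewards, that is, for optional projections of elements of $L^1(C)$. They maximize over the compact convex set of randomized stopping times and then pass to an extreme point. Since no dynamic programming is involved, one may ask how much the conclusion depends on time being totally ordered. The planar case was studied along these lines by Millet~\cite{mil} and Dalang~\cite{dal}, and Nualart~\cite{nua} proved existence for a class of filtrations that includes the commuting ones. On more general discrete index sets, Krengel and Sucheston~\cite{ks} and Mandelbaum and Vanderbei~\cite{mv} use dynamic programming to optimize over the stopping points that can be reached along adapted increasing paths. For $d\ge3$, those form in general a proper subset of $\T$. We optimize over all of $\T$ throughout.

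Our main result identifies the time sets for which the existence theorem holds. Recall that a set of reals is {\em well-ordered} if it contains no infinite strictly decreasing sequence.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] Either $d\le2$ or every $T_i$ is well-ordered.
\item[(b)] Problem \eqref{os} has a solution for all independent clocks and all $R\in L^1(C)$.
\item[(c)] For Brownian clocks, the rewards $R\in\A$ for which \eqref{os} has a solution form a Borel subset of $\A$.
\end{enumerate}
\end{theorem}

Thus, with any number of independent clocks, solutions exist in discrete time, with a finite or a compactified infinite horizon. On the other hand, existence breaks down already on
\[
T=\{1,\tfrac12,\tfrac13,\ldots,0\}\times\{0,1\}\times\{0,1\},
\]
and there no Borel condition on the reward is both necessary and sufficient for it.

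Section~\ref{sec:two} recalls the planar case and shows why its proof does not extend. Section~\ref{sec:wo} treats well-ordered time sets by showing that every sequence of stopping points has a subsequence that converges to a mixture of stopping points. Section~\ref{sec:dec} embeds adapted satisfiability problems in \eqref{os} and completes the proof of Theorem~\ref{thm:main}. The last section shows that independence is essential: for commuting filtrations, existence can fail even when $T$ is finite.

\section{Two parameters}\label{sec:two}

Let $\C$ be the set of {\em randomized stopping points}, i.e.\ random probability measures $\mu$ on $T$ such that $\mu(T\cap[0,t])$ is $\F_t$-measurable for all $t$. By right-continuity, the last condition means that $\int fd\mu$ is $\F_t$-measurable whenever $f\in C(T)$ vanishes outside $[0,t]$. Hence $\C$ is a weak$^*$-closed convex subset of the unit ball of the dual of $L^1(C)$, so it is weak$^*$-compact.

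\begin{theorem}[Nualart~\cite{nua}]\label{thm:nua}
If $d=2$ and the filtration is commuting, then every extreme point of $\C$ is of the form $\delta_\tau$ with $\tau\in\T$. Consequently, \eqref{os} has a solution for every $R\in L^1(C)$.
\end{theorem}

Nualart proves the first claim for measures on the whole quadrant, under the weaker hypothesis of conditional qualitative independence. It applies to $\C$ since the measures carried by $T$ form a face. The second claim follows from Bauer's maximum principle. Adding a trivial clock covers the case $d=1$.

With three independent clocks, the first claim fails even on a finite probability space. The obstruction is an odd cycle, as in Dalang, Trotter and de Werra~\cite{dtw}. Let $T=\{0,1\}^3$, let $X=(X_1,X_2,X_3)$ be uniform on $\{0,1,2\}^3$, and let clock $i$ reveal $X_i$ at time $1$ and nothing else. Consider the seven lines
\[
(*,0,0),\ (2,*,0),\ (2,1,*),\ (*,1,1),\ (1,*,1),\ (*,0,1),\ (0,0,*).
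\]
For each line $L$, the event $\{X\in L\}$ is an atom of $\F_q$, where $q$ has $0$ in place of the star and $1$ elsewhere. Pay a unit reward for stopping at $q$ on this atom, and nothing otherwise. Cyclically consecutive lines meet, so a stopping point uses at most three lines and earns at most $1/3$. No point lies on three lines, so giving mass $1/2$ to each line and the remaining mass to $(1,1,1)$ defines an element of $\C$ that earns $7/18$.

\section{Well-ordered time sets}\label{sec:wo}

In this section, the clocks are independent and every $T_i$ is well-ordered, and hence countable. In view of the above example, we will work with limits of stopping points instead of the whole of $\C$. We start with a general compactness result for functions of overlapping sets of independent variables.

Let $I$ be a countable set and let $\SSS$ be a countable family of subsets of $I$ that contains $\emptyset$, is closed under pairwise intersections and has no infinite strictly decreasing sequence. Let $x=(x_e)_{e\in I}$ and $\eta=(\eta_S)_{S\in\SSS}$ consist of mutually independent uniform variables on $[0,1]$, and write $x_S=(x_e)_{e\in S}$.

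\begin{lemma}\label{lem:ah}
Let $K$ be a compact metric space and let $f_S^\nu:[0,1]^S\to K$ be Borel for $S\in\SSS$ and $\nu\in\mathbb N$. There are Borel functions $f_S:[0,1]^S\times[0,1]^\SSS\to K$ such that, along a subsequence,
\[
\big(x,(f^\nu_S(x_S))_{S\in\SSS}\big)\to\big(x,(f_S(x_S,\eta))_{S\in\SSS}\big)\quad\text{in law}.
\]
\end{lemma}

\begin{proof}
Call a function $k:I\to\mathbb Z_+$ an {\em address} if it has finitely many values and its level sets belong to the algebra generated by $\SSS$. There are countably many addresses. Let $x^j_e$, $e\in I$, $j\in\mathbb Z_+$, be independent and uniform with $x^0=x$, and let
\[
Y^\nu_{S,k}:=f^\nu_S\big((x_e^{k(e)})_{e\in S}\big).
\]
The arrays $((x^j_e),(Y^\nu_{S,k}))$ take values in a compact metrizable space, so a subsequence converges in law to an array $((x^j_e),(Y_{S,k}))$.

Given $S\in\SSS$ and an injection $\pi:\mathbb Z_+\to\mathbb Z_+$, let $\pi k$ be the address that equals $k$ on $S$ and $\pi\circ k$ outside $S$. The substitution
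\begin{equation}\label{eq:sub}
x^j_e\mapsto x^j_e\ \ (e\in S),\qquad x_e^j\mapsto x_e^{\pi(j)}\ \ (e\notin S),\qquad Y_{S',k}\mapsto Y_{S',\pi k}
\end{equation}
preserves the law of the array. Indeed, this holds for each $\nu$, and the substitution is continuous.

For $S\in\SSS$, let $Z_S$ be the family of all $x^j_e$ with $j\ge1$ and all $Y_{S',k}$ with $S'\in\SSS$ and $\{k=0\}\subseteq S$. Define
\[
V_S:=\big(x_S,(Z_{S'})_{S'\subsetneq S}\big)\quad\text{and}\quad W_S:=\big(x,(Z_{S'})_{S'\not\supseteq S}\big).
\]
We claim that the conditional law of $Z_S$ given $W_S$ equals its conditional law given $V_S$. For $S=\emptyset$, this says that $Z_\emptyset$ is independent of $x$, which holds for each $\nu$ and thus in the limit.

Let $S\ne\emptyset$ and let $\zeta$ be a bounded Borel function of finitely many components of $Z_S$. Let $m$ bound the upper indices and the values of the addresses in these components, and define
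\[
\pi(0)=m+1,\qquad\pi(j)=j\ \ (1\le j\le m),\qquad\pi(j)=j+1\ \ (j>m).
\]
The addresses in $\zeta$ do not vanish outside $S$, so \eqref{eq:sub} leaves $\zeta$ unchanged. It turns $W_S$ into a family $W'$ whose components are all components of $V_S$. Indeed, each $x^j_e$ becomes a component of $x_S$ or of $Z_\emptyset$, while $\{k=0\}\subseteq S'$ and $S'\not\supseteq S$ imply $\{\pi k=0\}\subseteq S\cap S'\subsetneq S$. Thus
\[
\sigma(W')\subseteq\sigma(V_S)\subseteq\sigma(W_S).
\]
Since $(\zeta,W')$ and $(\zeta,W_S)$ have the same law, $E[\zeta|W']$ and $E[\zeta|W_S]$ have the same $L^2$-norm. They are therefore equal, and they equal $E[\zeta|V_S]$. This proves the claim.

Choose Borel functions $g_S$ such that the law of $g_S(v,\eta_S)$ is the conditional law of $Z_S$ given $V_S=v$. Since strict inclusion is well-founded on $\SSS$, it extends to a well-ordering $\prec$. Define recursively
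\[
\tilde Z_S:=g_S\big((x_S,(\tilde Z_{S'})_{S'\subsetneq S}),\eta_S\big).
\]
By induction, $\tilde Z_S$ is a Borel function of $(x_S,\eta)$. Moreover, $(x,(\tilde Z_S)_S)$ and $(x,(Z_S)_S)$ have the same law, as is seen by induction over the initial segments of $\prec$. The $\prec$-predecessors of $S$ include all its proper subsets in $\SSS$ and none of its supersets, so the claim gives the successor step. At limit steps, it suffices to compare finite-dimensional distributions.

Finally, let $k_S$ be the address that equals $0$ on $S$ and $1$ elsewhere. Then $Y^\nu_{S,k_S}=f^\nu_S(x_S)$, and $Y_{S,k_S}$ is a component of $Z_S$. The corresponding component of $\tilde Z_S$ is the required $f_S(x_S,\eta)$.
\end{proof}

For finite $I$, Lemma~\ref{lem:ah} is essentially the Aldous--Hoover theorem in the form used for limits of hypergraphs; see \cite{ald}, \cite{aus} and \cite[Chapter~7]{kal}. The auxiliary samples and the comparison of $L^2$-norms come from that theory; see in particular \cite[Lemma~1.3]{kal}. The version above allows the infinite sets $S$ that arise at accumulation points of $T$.

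\begin{lemma}\label{lem:mix}
For every sequence $(\tau^\nu)$ in $\T$, there are a probability space $(\Xi,Q)$ and a measurable $\sigma:\Omega\times\Xi\to T$ such that $\sigma(\cdot,\xi)\in\T$ for $Q$-almost every $\xi$ and, along a subsequence,
\[
ER_{\tau^\nu}\to\int ER_{\sigma(\cdot,\xi)}\,Q(d\xi)\quad\text{for all }R\in L^1(C).
\]
\end{lemma}

\begin{proof}
Let $I:=\{(i,s)\mid 1\le i\le d,\ s\in T_i\}$ and $I_t:=\{(i,s)\in I\mid s\le t_i\}$. Up to a null set, an event of $\F_t$ is determined by countably many events from $\F^1_{t_1},\ldots,\F^d_{t_d}$. Since $T$ is countable, there are thus $\F^i_s$-measurable real variables $X_{i,s}$ such that every $\{\tau^\nu=t\}$ belongs to the completion of $\sigma(X_{1,t_1},\ldots,X_{d,t_d})$.

We replace these by independent variables using the distributional transform. Take the product of $\Omega$ with a space that carries independent uniform variables $u=(u_e)_{e\in I}$. Let $G_{i,s}$ be a regular conditional distribution function of $X_{i,s}$ given $(X_{i,r})_{r<s}$ and let
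\[
x_{i,s}:=(1-u_{i,s})G_{i,s}(X_{i,s}-)+u_{i,s}G_{i,s}(X_{i,s}).
\]
Then $x_{i,s}$ is uniform and independent of $(X_{i,r},u_{i,r})_{r<s}$, and $X_{i,s}$ is almost surely the $x_{i,s}$-quantile of $G_{i,s}$. Since the clocks are independent, so are all the $x_e$, $e\in I$. By induction along $T_i$, each $X_{i,s}$ is almost surely a Borel function of $(x_{i,r})_{r\le s}$.

Let $K$ be $T$ with an isolated point $\partial$ added. Define $h_t:T\to K$ by $h_t(s)=s$ if $s\le t$ and $h_t(s)=\partial$ otherwise. Every nonmaximal point of $T_i$ has a successor, so $h_t$ is continuous. By the above, $h_t(\tau^\nu)=f^\nu_t(x_{I_t})$ almost surely for some Borel functions $f_t^\nu$. The family $\SSS:=\{I_t\mid t\in T\}\cup\{\emptyset\}$ satisfies the assumptions of Lemma~\ref{lem:ah}, because $I_s\cap I_t=I_{s\wedge t}$ and the $T_i$ are well-ordered. Let $f_t$ be the functions given by the lemma, with $\eta$ defined on a further independent factor, and let $\sigma:=f_{\max T}(x,\eta)$. Closed conditions are preserved under convergence in law, so almost surely
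\begin{equation}\label{eq:adapted}
\sigma\in T\quad\text{and}\quad h_t(\sigma)=f_t(x_{I_t},\eta)\quad\text{for all }t\in T.
\end{equation}
Redefine $\sigma$ as $\max T$ where it equals $\partial$, and let $\xi:=(u,\eta)$. For fixed $\xi$, the variable $x_{I_t}$ is $\F_t$-measurable. By Fubini's theorem and \eqref{eq:adapted}, $\sigma(\cdot,\xi)$ is thus a stopping point for almost every $\xi$.

Given $R\in L^1(C)$, write $E[R|x]=r(x)$ with an integrable $r:[0,1]^I\to C(T)$. Then $ER_{\tau^\nu}=E\,r(x)_{\tau^\nu}$ and $ER_\sigma=E\,r(x)_\sigma$. If $r$ is continuous, the claim follows from the convergence of $(x,\tau^\nu)$ to $(x,\sigma)$ in law. The general case follows by approximating $r$ in $L^1$, since the law of $x$ does not depend on $\nu$.
\end{proof}

Applying Lemma~\ref{lem:mix} to a maximizing sequence gives the following, where upper semicontinuity of the paths suffices.

\begin{theorem}\label{thm:wo}
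Assume that the clocks are independent and that every $T_i$ is well-ordered. If $R$ is a process with upper semicontinuous paths and $E\|R\|<\infty$, then \eqref{os} has a solution.
\end{theorem}

\begin{proof}
Let $v$ be the optimum value and apply Lemma~\ref{lem:mix} to a sequence with $ER_{\tau^\nu}\to v$. The processes $R^m_t:=\sup_{s\in T}\{R_s-m|s-t|\}$ belong to $L^1(C)$ and decrease to $R$. Thus
\[
v\le\lim_{m\to\infty}\int ER^m_{\sigma(\cdot,\xi)}\,Q(d\xi)=\int ER_{\sigma(\cdot,\xi)}\,Q(d\xi).
\]
The last integrand is at most $v$ almost everywhere, so $\sigma(\cdot,\xi)$ is optimal for almost every $\xi$.
\end{proof}

We know of no published proof of this for $d\ge3$, even when $T$ is finite. The closest results seem to be the existence theorems for static teams in \cite{gybl} and \cite{sal}. They rely on independence of the observations or on regularity of their conditional laws, whereas the observations here overlap in several different ways.

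\section{Time sets with a decreasing sequence}\label{sec:dec}

This section assumes that $d\ge3$, that the clocks are Brownian and that one of the time sets, say $T_1$, is not well-ordered. By scaling, we may take $\max T_i=1$ for all $i$. Fix points $1>s_1>s_2>\cdots$ of $T_1$. We abbreviate $(t_1,t_2,t_3,0,\ldots,0)$ to $(t_1,t_2,t_3)$. The second and third clocks will be used to enforce constraints between decisions that are made on the first.

A {\em system} consists of a countable set $\Lambda$ of {\em literals} with a fixed-point-free involution $u\mapsto\bar u$, of {\em deadlines} $s(u)=s(\bar u)\in\{s_1,s_2,\ldots\}$ and of events $A_c\in\F^1_{s_1}$, $c\in\Lambda^3$. An {\em assignment} is a family of $\{0,1\}$-valued variables $a_u$ such that $a_u$ is $\F^1_{s(u)}$-measurable and $a_{\bar u}=1-a_u$. It {\em violates} the triple $c=(u,v,w)$ on the event
\[
A_c\cap\{a_u=a_v=a_w\}.
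\]
This is an adapted version of the not-all-equal satisfiability problem of Schaefer~\cite{sch}. Fix strictly positive probabilities $(p_c)_{c\in\Lambda^3}$.

\begin{lemma}\label{lem:code}
To each system one can associate a reward $R\in\A$, with values in $[0,1]$ and with paths that extend to $C^\infty$ functions on $\reals^d$, so that the following hold.
\begin{enumerate}
\item[(i)] For each assignment $a$, there is a $\tau\in\T$ with
\[
ER_\tau\ge1-\sum_cp_cP(a\text{ violates }c).
\]
\item[(ii)] If $ER_\tau=1$ for some $\tau\in\T$, then there is an assignment that almost surely violates no triple.
\item[(iii)] For two systems with the same literals and deadlines,
\[
E\|R-R'\|\le\sum_cp_cP(A_c\triangle A'_c).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta\in(s_1,1)$. Let $Z=(U,V,W)$ be a function of $B^1_\theta-B^1_{s_1}$ with law $(p_c)$. Let $X$ and $Y$ be functions of $B^2_\theta$ and $B^3_\theta$, respectively, that take each value in $\Lambda$ with positive probability. Let $H$ be the random subset of $\Lambda^2$ that consists of
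\[
(W,W),\quad(W,\bar W),\quad(\bar W,\bar W)
\]
and, on the event $A_Z$, also of $(\bar U,V)$. Let $\Gamma$ be the random subset of $T$ that consists of
\begin{align*}
&\text{the {\em early point} }(s(X)\vee s(Y),1,1)&&\text{if }Y\ne\bar X,\\
&\text{the {\em row point} }(1,1,0)&&\text{if }X\in\{\bar U,W\},\\
&\text{the {\em column point} }(1,0,1)&&\text{if }Y\in\{V,\bar W\},\\
&\text{the {\em corner} }(1,1,1)&&\text{if }(X,Y)\notin H.
\end{align*}
Each of the countably many points $q$ that can occur here is isolated from the others. We can thus choose smooth functions $\phi_q:\reals^d\to[0,1]$ with disjoint supports such that $\{\phi_q=1\}=\{q\}$ and such that $t_i>\theta$ on the support of $\phi_q$ whenever $q_i=1$. Define
\[
R_t:=\sum_{q\in\Gamma}\phi_q(t).
\]
The sum has at most four terms, and $\{q\in\Gamma\}\in\F_t$ whenever $\phi_q(t)>0$. Hence $R$ is smooth and adapted, and $R_t=1$ if and only if $t\in\Gamma$. Since $Z$ is independent of $\F^1_{s_1}$, (iii) holds.

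To prove (i), let $\tau$ be
\begin{align*}
&\text{the early point}&&\text{if }a_X=a_Y=1,\\
&\text{the row point}&&\text{if }a_W=0,\ X\in\{\bar U,W\}\text{ and }a_X=0,\\
&\text{the column point}&&\text{if }a_W=1,\ Y\in\{V,\bar W\}\text{ and }a_Y=0,
\end{align*}
and the corner otherwise. The three cases are disjoint and $\{\tau=q\}\in\F_q$ for every $q$, so $\tau\in\T$. In each of the three cases, $\tau\in\Gamma$. One of them occurs whenever $(X,Y)$ is $(W,W)$, $(W,\bar W)$ or $(\bar W,\bar W)$. Suppose that $(X,Y)=(\bar U,V)$. The first case then occurs if $(a_U,a_V)=(0,1)$, the second if $(a_W,a_U)=(0,1)$ and the third if $(a_V,a_W)=(0,1)$. One of these holds unless $a_U=a_V=a_W$. Thus $\tau\in\Gamma$ unless $a$ violates $Z$, which gives (i).

To prove (ii), assume that $\tau\in\Gamma$ almost surely, and let $\G:=\F^1_1$. For $x,y\in\Lambda$, define
\begin{align*}
e_{xy}&:=P\big(\tau=(s(x)\vee s(y),1,1),\,X=x,\,Y=y\,\big|\,\G\big)/P(X=x,\,Y=y),\\
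r_x&:=P\big(\tau=(1,1,0),\,X=x\,\big|\,\G\big)/P(X=x),\\
k_y&:=P\big(\tau=(1,0,1),\,Y=y\,\big|\,\G\big)/P(Y=y).
\end{align*}
Since $\{\tau=q\}\in\F_q$ and the filtration is commuting, $e_{xy}$ is $\F^1_{s(x)\vee s(y)}$-measurable. The $\sigma$-algebras $\F_{(1,1,0)}$ and $\F_{(1,0,1)}$ are conditionally independent given $\G$. Thus, given $\G$ and $\{X=x,Y=y\}$, stopping at the row point and stopping at the column point are independent events with probabilities $r_x$ and $k_y$. They are also disjoint. Since $Z$ and $H$ are $\G$-measurable, we get, almost surely for all $x$ and $y$,
\begin{gather}
r_xk_y=0,\qquad e_{x\bar x}=0,\label{eq:excl}\\
e_{xy}+r_x+k_y\le1,\quad\text{with equality if }(x,y)\in H.\label{eq:cover}
\end{gather}
Taking $(x,y)=(W,\bar W)$ shows that one of $r_W$ and $k_{\bar W}$ is $1$ and the other is $0$.

Let $a_x:=e_{xx}$ and fix $w\in\Lambda$. On the event $\{Z=(\bar w,\bar w,w)\}$, the definition of $\Gamma$ gives $r_{\bar w}=k_w=0$, so \eqref{eq:cover} yields $a_w=1-r_w$ and $a_{\bar w}=1-k_{\bar w}$. On this event, we therefore have
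\[
a_w\in\{0,1\},\qquad a_{\bar w}=1-a_w,\qquad e_{wy}\le a_w,\qquad e_{x\bar w}\le a_{\bar w}
\]
for all $x$ and $y$. These relations involve only $\F^1_{s_1}$-measurable variables, while the event has positive probability and is independent of $\F^1_{s_1}$. They thus hold almost surely. It follows that $a$ is an assignment and, using \eqref{eq:cover} on the diagonal, that
\begin{equation}\label{eq:bounds}
e_{xy}\le a_x\wedge a_y,\qquad r_x\le1-a_x,\qquad k_y\le1-a_y.
\end{equation}

Now let $c=(u,v,w)$. On $A_c\cap\{Z=c\}$, we have $e_{\bar uv}+r_{\bar u}+k_v=1$. If $a_u=a_v=a_w=0$, then \eqref{eq:bounds} gives $e_{\bar uv}=r_{\bar u}=k_{\bar w}=0$. Hence $r_w=k_v=1$, contrary to \eqref{eq:excl}. If $a_u=a_v=a_w=1$, then \eqref{eq:bounds} gives $e_{\bar uv}=k_v=r_w=0$. Hence $r_{\bar u}=k_{\bar w}=1$, again contrary to \eqref{eq:excl}. Thus $a$ almost surely does not violate $c$ on $\{Z=c\}$. By independence, it violates $c$ with probability zero.
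\end{proof}

The systems that we need are built from Tsirelson's equation~\cite{tsi}; see Yor~\cite{yor} for its discrete-time form. Let $\xi_n$ be the indicator of $\{B^1_{s_n}>B^1_{s_{n+1}}\}$ and let $\oplus$ denote addition modulo $2$. We call $n$ a {\em defect} of a $\{0,1\}$-valued sequence $(b_n)$ if
\[
b_n\ne b_{n+1}\oplus\xi_n.
\]
The following is a form of the classical fact that the equation has no adapted solution.

\begin{lemma}\label{lem:tsi}
If $b_n$ is $\F^1_{s_n}$-measurable for every $n$, then $(b_n)$ has infinitely many defects almost surely.
\end{lemma}

\begin{proof}
Fix $N$, let $D$ be the event that no $n\ge N$ is a defect, and let
\[
\zeta:=\one_D(-1)^{b_N},\qquad\chi_m:=(-1)^{b_{m+1}+\xi_N+\cdots+\xi_m}\quad(m\ge N).
\]
Then $\zeta\chi_m=\one_D$. Let $s_\infty:=\lim s_n$ and let $\G_m$ be generated by $\F^1_{s_\infty}$ and the increments of $B^1$ on $[s_m,1]$. Since $\xi_m$ is independent of $\G_m\vee\F^1_{s_{m+1}}$, we have $E[\chi_m|\G_m]=0$. By the continuity of $B^1$, the $\G_m$ increase to $\F^1_1$. Thus
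\[
P(D)=E\big[(\zeta-E[\zeta|\G_m])\chi_m\big]\to0,
\]
by martingale convergence.
\end{proof}

We identify graphs on $\mathbb N$ with their edge sets and give them the product topology. A set of vertices is {\em independent} if it contains no edge. An analytic subset of a Polish space is {\em complete analytic} if every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not Borel. Combining Lemmas~\ref{lem:code} and~\ref{lem:tsi} gives the following.

\begin{theorem}\label{thm:analytic}
Assume that $d\ge3$, that some $T_i$ is not well-ordered and that the clocks are Brownian. There is a continuous map $G\mapsto R^G$ from the graphs on $\mathbb N$ to $\A$ such that each $R^G$ has smooth paths, values in $[0,1]$ and optimum value $1$, and this value is attained if and only if $G$ has an infinite independent set. The set of all $R\in\A$ for which \eqref{os} has a solution is complete analytic.
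\end{theorem}

\begin{proof}
Let $\Lambda$ consist of literals $\beta_n$ with deadline $s_n$, literals $\gamma^\epsilon_{mn}$ with deadline $s_1$, where $m<n$ and $\epsilon\in\{0,1\}$, and their opposites. For a literal $u$, write $u\oplus0=u$ and $u\oplus1=\bar u$. Define the random literal $\beta'_n:=\bar\beta_{n+1}\oplus\xi_n$. With each edge $\{m,n\}$ of $G$, where $m<n$, associate the four random triples
\[
(\beta_m,\beta'_m,\gamma^\epsilon_{mn})\quad\text{and}\quad(\beta_n,\beta_n',\gamma^\epsilon_{mn}\oplus\epsilon),\qquad\epsilon\in\{0,1\}.
\]
Let $A_c$ be the event that $c$ is associated with some edge, and let $R^G$ be given by Lemma~\ref{lem:code}. The third literal of $c$ determines the only edge that can affect $A_c$, so $G\mapsto R^G$ is continuous by (iii).

Given an assignment $a$, let $b_n:=a_{\beta_n}$. Then $n$ is a defect of $(b_n)$ if and only if $a_{\beta_n}=a_{\beta'_n}$. Writing $g^\epsilon$ for the value assigned to $\gamma^\epsilon_{mn}$, the triples of the edge $\{m,n\}$ thus require precisely that, for both values of $\epsilon$,
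\[
g^\epsilon\ne b_m\ \text{ if $m$ is a defect},\qquad g^\epsilon\oplus\epsilon\ne b_n\ \text{ if $n$ is a defect}.
\]
If at most one of $m$ and $n$ is a defect, this can be achieved by an $\F^1_{s_1}$-measurable choice of $g^0$ and $g^1$. If both are defects, it would give $b_m\oplus\epsilon=b_n$ for both values of $\epsilon$, which is impossible.

Given an infinite $J\subseteq\mathbb N$, let $b_n=0$ for $n\in J$ and $b_n=b_{n+1}\oplus\xi_n$ for $n\notin J$. Each $b_n$ is obtained by a finite recursion and is $\F^1_{s_n}$-measurable, and all the defects lie in $J$. We thus get an assignment that can only violate triples of edges contained in $J$. With $J=\{N,N+1,\ldots\}$, any given triple is never violated once $N$ is large, so the optimum value is $1$ by (i). If $G$ has an infinite independent set, then taking it for $J$ shows that the value is attained.

Conversely, if the value is attained, (ii) gives an assignment whose defects almost surely form an independent set of $G$. By Lemma~\ref{lem:tsi}, this set is almost surely infinite.

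As to the last claim, $\A$ is a separable Banach space and, by right-continuity of the filtration, $\T$ is a Polish space under the metric $E|\tau-\tau'|$. The function $(R,\tau)\mapsto ER_\tau$ is continuous and the optimum value is Lipschitz in $R$. The rewards with a solution thus form the projection of a closed subset of $\A\times\T$, which is analytic. By \cite[Theorem~27.1]{kec}, the trees on $\mathbb N$ that have an infinite branch form a complete analytic set. Identify the vertex set with the set of finite sequences of natural numbers and, given a tree, join two distinct sequences unless both belong to the tree and one extends the other. This graph depends continuously on the tree, and it has an infinite independent set if and only if the tree has an infinite branch.
\end{proof}

Theorem~\ref{thm:main} now follows. Indeed, (a) implies (b) by Theorems~\ref{thm:nua} and~\ref{thm:wo}, (b) clearly implies (c), and (c) implies (a) by Theorem~\ref{thm:analytic}.

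Taking $G$ to be the complete graph gives an explicit reward with no optimal stopping point. In the setting of Theorem~\ref{thm:analytic}, the argument of \cite{pp} therefore cannot be rescued by a tighter relaxation. By Bauer's principle, every weak$^*$-compact convex set that contains the stopping points has an extreme point that is not a stopping point.

\section{Commuting filtrations}\label{sec:comm}

Theorem~\ref{thm:nua} only requires the filtration to be commuting. This section shows that Theorem~\ref{thm:wo} has no such extension. The obstruction differs from that of Section~\ref{sec:dec}: it comes from three observations that are pairwise but not jointly independent.

Let $\psi$ and $\eta^1_n$, $\eta^2_n$, $\varepsilon_n$, $n\ge1$, be independent random signs with $E\varepsilon_n=\rho_n:=n/(n+1)$ and all the others symmetric. Let
\[
\eta^3_n:=\psi\,\varepsilon_n\,\eta^1_n\,\eta^2_n.
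\]
The sequence $\eta^3$ is uniform on $\{-1,1\}^{\mathbb N}$ conditionally on $(\psi,\varepsilon,\eta^1)$, and also conditionally on $(\psi,\varepsilon,\eta^2)$. The sequences $\eta^1$, $\eta^2$ and $\eta^3$ are thus pairwise independent. This construction and the Fourier computation below are those of H\aa stad's three-bit test~\cite{has}, here with a noise level that tends to zero along the coordinates.

\begin{lemma}\label{lem:has}
The supremum of $P(a_1a_2a_3=\psi)$ over $\sigma(\eta^k)$-measurable signs $a_k$, $k=1,2,3$, equals $1$ and is not attained.
\end{lemma}

\begin{proof}
The choice $a_k=\eta^k_n$ gives $E[\psi a_1a_2a_3]=\rho_n$, which tends to $1$. For general signs $a_k$ and finite $S\subset\mathbb N$, let $\hat a_k(S):=E[a_k\prod_{n\in S}\eta^k_n]$. Expanding $a_3$ in the Walsh basis gives
\[
E[\psi a_1a_2a_3]=\sum_{|S|\text{ odd}}\hat a_1(S)\hat a_2(S)\hat a_3(S)\prod_{n\in S}\rho_n.
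\]
By the Cauchy--Schwarz inequality and Parseval's identity, $\sum_S|\hat a_1(S)\hat a_2(S)\hat a_3(S)|\le1$. Each product $\prod_{n\in S}\rho_n$ in the display lies in $(0,1)$, so $E[\psi a_1a_2a_3]<1$.
\end{proof}

It remains to turn this into a stopping problem. A filtration indexed by $\{0,1,2,3\}^3$ is understood to be extended to $\reals^3_+$ as a piecewise constant right-continuous one.

\begin{theorem}\label{thm:comm}
For $T=\{0,1,2,3\}^3$, there are a commuting filtration and a bounded nonnegative adapted reward such that \eqref{os} has no solution.
\end{theorem}

\begin{proof}
Let $\HH_t$ be $\sigma(\eta^1,\eta^2,\eta^3,\psi)$ if no coordinate of $t$ vanishes, $\sigma(\eta^k)$ if only $t_k$ vanishes, and trivial otherwise. If the zero sets of $s$ and $t$ are nested, then so are $\HH_s$ and $\HH_t$, and the smaller one is $\HH_{s\wedge t}$. If not, then $\HH_s$ and $\HH_t$ are independent and $\HH_{s\wedge t}$ is trivial. Thus $(\HH_t)$ is commuting.

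Let $\iota_i\in\{0,1\}$, $\lambda_i\in\{-1,1\}^3$ and $\kappa_i\in\{1,2,3\}$, $i=1,2,3$, be uniformly distributed, independent of each other and independent of the variables above. Let $(\LL_t)$ be generated by three independent clocks, where clock $i$ reveals $\iota_i$, $\lambda_i$ and $\kappa_i$ at times $1$, $2$ and $3$, respectively. Let $\F_t$ be the completion of $\HH_t\vee\LL_t$. As the join of two independent commuting filtrations, $(\F_t)$ is commuting.

Denote the unit vectors by $e_1,e_2,e_3$ and write $\iota=(\iota_1,\iota_2,\iota_3)$. Given $k\in\{1,2,3\}$, let $i<j$ be the other two indices. For $\ell\in\{-1,1\}^3$, let $m=i$ if $\ell_k=1$ and $m=j$ if $\ell_k=-1$. We define the following events, called {\em cells}, each with a point and a weight:
\[
\begin{array}{l|c|c}
\text{cell }D&\text{point }q(D)&\text{weight }w(D)\\\hline
\mathsf A_{k\ell}=\{\iota_i=\iota_j=0,\ \lambda_i=\lambda_j=\ell,\ \kappa_i=\kappa_j=k\}&3e_i+3e_j&4\\
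\mathsf B_{k\ell}=\{\iota=e_k,\ \lambda_m=\ell\}&(1,1,1)+e_m&8\\
\mathsf C_\ell=\{\iota=0,\ \lambda_1=\lambda_2=\lambda_3=\ell\}&(2,2,2)&\one_{\{\ell_1\ell_2\ell_3=\psi\}}
\end{array}
\]
Each cell $D$ is an atom of $\LL_{q(D)}$. The pairs of distinct cells that meet are exactly
\begin{equation}\label{eq:pairs}
\{\mathsf A_{k\ell},\mathsf B_{k\ell}\},\qquad\{\mathsf A_{k\ell},\mathsf C_\ell\},\qquad\{\mathsf B_{k\ell},\mathsf B_{k\ell'}\}\ \text{ with }\ell_k\ne\ell'_k.
\end{equation}
In each such pair, the intersection has positive probability and the two points differ. The reward
\[
R_t:=\sum_{D:\,q(D)=t}\frac{w(D)}{P(D)}\one_D
\]
is bounded, nonnegative and adapted.

Let $\tau\in\T$. For each cell $D$, there is an $H_D\in\HH_{q(D)}$ such that $\{\tau=q(D)\}\cap D=H_D\cap D$ almost surely. We say that $D$ is {\em selected} on $H_D$. By the independence of $(\HH_t)$ and $(\LL_t)$,
\[
ER_\tau=E\sum_Dw(D)\one_{H_D},
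\]
and almost surely no pair in \eqref{eq:pairs} has both cells selected. Conversely, any events $H_D\in\HH_{q(D)}$ with the latter property define a stopping point with this expected reward: stop at $q(D)$ on $H_D\cap D$ and at $(3,3,3)$ elsewhere.

Let $S_k$ be the set of $\ell$ for which $\mathsf A_{k\ell}$ is not selected, and let $n^\pm_k$ be the number of $\ell\in S_k$ with $\ell_k=\pm1$. Let $a_k=1$ if $n_k^+\ge n_k^-$ and $a_k=-1$ otherwise. All of these are $\sigma(\eta^k)$-measurable. By \eqref{eq:pairs}, the selected cells $\mathsf A_{k\ell}$ and $\mathsf B_{k\ell}$ with a given $k$ have total weight at most
\[
4(8-n_k^+-n_k^-)+8\max\{n_k^+,n_k^-\}=32+4|n^+_k-n^-_k|.
\]
This is $48$ if $S_k=\{\ell\mid\ell_k=a_k\}$ and at most $44$ otherwise. The selected cells $\mathsf C_\ell$ have total weight at most $4$. If $S_k=\{\ell\mid\ell_k=a_k\}$ for every $k$, then $\mathsf C_\ell$ can only be selected for $\ell=(a_1,a_2,a_3)$. In all cases, the total selected weight is therefore at most $144+\one_{\{a_1a_2a_3=\psi\}}$, so
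\[
ER_\tau\le144+P(a_1a_2a_3=\psi).
\]
For any $\sigma(\eta^k)$-measurable signs $a_k$, the right side is achieved by selecting $\mathsf A_{k\ell}$ when $\ell_k\ne a_k$, $\mathsf B_{k\ell}$ when $\ell_k=a_k$ and $\mathsf C_\ell$ when $\ell=(a_1,a_2,a_3)$. By Lemma~\ref{lem:has}, the optimum value is $145$ and it is not attained.
\end{proof}

Together with Theorem~\ref{thm:nua}, this gives the counterpart of Theorem~\ref{thm:main} for commuting filtrations.

\begin{corollary}\label{cor:comm}
Assume that every $T_i$ has at least four points. Then \eqref{os} has a solution for all commuting filtrations and all $R\in L^1(C)$ if and only if $d\le2$.
\end{corollary}

\begin{proof}
Only the case $d\ge3$ needs proof. For $i=1,2,3$, choose four points of $T_i$ and three numbers $\theta_{i1},\theta_{i2},\theta_{i3}$ that strictly separate them. Let $m_i(t)$ be the number of $j$ with $\theta_{ij}\le t_i$, and let $m=(m_1,m_2,m_3)$. Let $\phi:\reals^d\to[0,1]$ be continuous, equal to $0$ when some $t_i$ equals a $\theta_{ij}$, and equal to $1$ when $t_1,t_2,t_3$ are among the chosen points. With $(\F_t)$ and $R$ from Theorem~\ref{thm:comm}, the filtration $(\F_{m(t)})$ is right-continuous and commuting, and the reward $\phi(t)R_{m(t)}$ is continuous and adapted. If $\tau$ is a stopping point of the new problem, then $m(\tau)$ is one of the original problem, with at least the same reward. Conversely, every stopping point of the original problem can be placed on the chosen points, with any further coordinates zero, without changing its reward. The new problem thus has optimum value $145$, and it is not attained.
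\end{proof}

We have not determined what happens for commuting filtrations when $d\ge3$, all the time sets are well-ordered and at most two of them have four or more points.

\begin{thebibliography}{99}

\bibitem{ald} D.~J. Aldous. Representations for partially exchangeable arrays of random variables. {\em J. Multivariate Anal.}, 11:581--598, 1981.

\bibitem{aus} T.~Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. {\em Probab. Surv.}, 5:80--145, 2008.

\bibitem{dal} R.~C. Dalang. Optimal stopping of two-parameter processes on nonstandard probability spaces. {\em Trans. Amer. Math. Soc.}, 313:697--719, 1989.

\bibitem{dtw} R.~C. Dalang, L.~E. Trotter, and D.~de Werra. On randomized stopping points and perfect graphs. {\em J. Combin. Theory Ser. B}, 45:320--344, 1988.

\bibitem{gybl} A.~Gupta, S.~Y\"uksel, T.~Ba\c{s}ar, and C.~Langbort. On the existence of optimal policies for a class of static and sequential dynamic teams. arXiv:1404.1404, 2014.

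\bibitem{has} J.~H\aa stad. Some optimal inapproximability results. {\em J. ACM}, 48:798--859, 2001.

\bibitem{kal} O.~Kallenberg. {\em Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{kec} A.~S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{ks} U.~Krengel and L.~Sucheston. Stopping rules and tactics for processes indexed by a directed set. {\em J. Multivariate Anal.}, 11:199--229, 1981.

\bibitem{mv} A.~Mandelbaum and R.~J. Vanderbei. Optimal stopping and supermartingales over partially ordered sets. {\em Z. Wahrsch. Verw. Gebiete}, 57:253--264, 1981.

\bibitem{mil} A.~Millet. On randomized tactics and optimal stopping in the plane. {\em Ann. Probab.}, 13:946--965, 1985.

\bibitem{nua} D.~Nualart. Randomized stopping points and optimal stopping on the plane. {\em Ann. Probab.}, 20:883--900, 1992.

\bibitem{pp} T.~Pennanen and A.-P. Perkki\"o. Optimal stopping without Snell envelopes. arXiv:1812.04112, 2018.

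\bibitem{sal} N.~Saldi. Common information approach for static team problems with Polish spaces and existence of optimal policies. arXiv:2309.07571, 2023.

\bibitem{sch} T.~J. Schaefer. The complexity of satisfiability problems. In {\em Proc. 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem{tsi} B.~S. Tsirelson. An example of a stochastic differential equation having no strong solution. {\em Theory Probab. Appl.}, 20:416--418, 1975.

\bibitem{yor} M.~Yor. Tsirel'son's equation in discrete time. {\em Probab. Theory Related Fields}, 91:135--152, 1992.

\end{thebibliography}

\end{document}
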